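# Probing, Fusion, and Recovery in Causal Trees: How Many Belief Updates Reveal the Hidden Causes?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A causal tree is a tree-structured belief network with visible leaves and hidden internal nodes. One belief update, or *probe*, posts virtual evidence on the $n$ leaves and returns their $n$ posterior distributions. We ask how many probes an outside observer needs in order to recover the network. Throughout, all variables have $k$ values, link matrices are nonsingular, adjacent hidden variables share no nontrivial proposition, and beliefs are read exactly.

The first part shows that the answer does not grow with $n$. For every such tree, of any degree, $2k+1$ random probes almost surely determine the topology and all conditional probabilities, up to renaming of hidden values. The reconstruction uses $O(n^2)$ tests whose size depends only on $k$.

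The second part finds the exact threshold for almost all trees whose hidden nodes have three neighbors: $2k$ random probes suffice ($n\ge4$), while $2k-1$ probes, even adaptively chosen, cannot determine the parameters ($n\ge3k$). For binary variables the threshold is therefore four. Evidence that merely instantiates leaves requires $\Omega(\log n)$ probes in the worst case, for fixed $k$.

## 1. Introduction

Pearl's study of belief networks [12] treats two tasks. In one, the tree is known, and evidence is propagated until every node holds its posterior belief. In the other, the tree is unknown and is pieced together from correlations among its leaves. This paper asks whether the first task can be made to perform the second.

Imagine an expert whose knowledge is organized as a tree of hidden causes. We cannot inspect the tree, but we can describe a case, saying how strongly the evidence favors each visible proposition, and then ask what the expert believes about these propositions. How many cases does it take to learn everything the expert knows?

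Posting evidence on each leaf in turn takes $n$ cases or more. A count of parameters suggests that far fewer might do: a tree of binary variables has at most $4n-5$ parameters, and each case returns $n$ numbers. The natural way to approach this count is to post evidence on all leaves at once. Every response is then a nonlinear mixture of all the evidence, passed through a tree we do not know. We shall see that the count is nevertheless right.

### 1.1. Causal trees and probes

Fix $k\ge2$ and $n\ge3$. The *link matrix* from a node $w$ to a neighbor $z$ has entries $A_{ca}=P(z=c\mid w=a)$, so its columns sum to one.

**Definition 1.1.** A *causal tree* is a tree $T$ of $k$-valued variables, with leaves $x_1,\dots,x_n$ and with a distribution $P$ given by a root prior and link matrices, such that:

(a) every internal (*hidden*) node has at least three neighbors, and every value of every node has positive probability;

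(b) every link matrix is nonsingular;

(c) if $w,w'$ are adjacent hidden nodes and $f(w)=g(w')$ with probability one, then $f$ and $g$ are constant.

Conditions (a) and (b) follow [12, Section 3.2]. Condition (c) holds whenever the link matrices are positive. For $k=2$ it only forbids a hidden node from being a copy or negation of a hidden neighbor. A leaf may be a copy of its neighbor, so visible internal variables are also covered.

Two causal trees are considered the same if they differ only in the choice of root and in the names of hidden nodes and their values. The neighbor of a leaf is its *father*, and leaves with the same father are *siblings*. A tree is *trivalent* if each hidden node has exactly three neighbors. A trivalent tree has

$$N=(k-1)\bigl(1+k(2n-3)\bigr)\tag{1}$$

free parameters, denoted collectively by $\theta$. Every other tree has fewer.

**Definition 1.2.** A *probe* is a list $\Lambda=(\lambda_1,\dots,\lambda_n)$ of positive likelihood vectors, each taken up to scale. It produces the posterior

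$$P_\Lambda\propto P\cdot\prod_i\lambda_i(x_i),\tag{2}$$

whose marginal at a node $z$ is written $\mathrm{BEL}(z)$. The *response* consists of the leaf beliefs $b_i=\mathrm{BEL}(x_i)$. The pair $r_i=(\lambda_i,b_i)$ is the *reading* at $x_i$.

This is the virtual evidence of [12, Section 2.2]. A superscript $t$ will number the probes. Vectors are multiplied and divided term by term, $D(u)$ is the diagonal matrix of $u$, $e_a$ is a unit vector, and $\mathbf 1=(1,\dots,1)$.

### 1.2. Generic evidence

A likelihood vector has $k-1$ coordinates (its ratios), and so does a vector whose entries sum to one. A tuple of coordinates is *generic over* a field $K\subset\mathbb R$ if it is algebraically independent over $K$. When $K$ is countable, a tuple drawn from any distribution with a density is generic with probability one. This is all we require of "random" probes.

We use the Jacobian criterion in the following form. If $\varphi$ is a rational map with coefficients in $K$ and $\xi$ is generic over $K$, then the rank of the differential $d\varphi$ is maximal at $\xi$ and equals the transcendence degree of $K(\varphi(\xi))$ over $K$. In particular, if $d\varphi$ is onto at some point, then $\varphi(\xi)$ is generic.

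### 1.3. Outline and summary of results

Section 2 shows that a reading can be transported from a leaf to its hidden father without knowing the rest of the network. This gives a test for siblings and a procedure that recovers every causal tree from the exact responses to $2k+1$ random probes (Theorem 2.5).

Section 3 determines the least number of probes. For almost every trivalent causal tree with $n\ge3k$ leaves, $2k-1$ probes are too few (Theorem 3.1) and $2k$ are enough (Theorem 3.3). In the binary case, $4n$ numbers thus determine $4n-5$ parameters together with the topology. Section 3.3 shows that no constant number of probes serves all trees if the evidence must instantiate leaves or, already for $k=2$, if one fixed list of probes must be used. Two rank computations are deferred to the appendices.

## 2. Probing and Fusion

### 2.1. Belief updating as a measurement

The usual measurement on a hidden tree is the correlation, or distance, between two leaves. Pearl and Tarsi [12, 13] recover trees of bounded degree from $O(n\log n)$ such measurements. For maximum degree $\Delta$ the optimal order is $\Delta n\log_\Delta n$, which is quadratic when the degree is unrestricted; see King, Zhang and Zhou [9] and Devroye, Lugosi and Zwiernik [4]. Link matrices are identified from triplets [1, 12]. A probe is a different measurement, and we shall need only $O(n)$ numbers for fixed $k$, all requested in one round.

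Conditional beliefs have also been studied as data. Liu et al. [11] ask which masked-prediction functions identify a hidden Markov model. Kawata, Hayakawa and Suzuki [7] sample from unknown forests of visible variables, under regularity conditions, with a sublinear power of $n$ evaluations of an approximate conditional oracle.

The closest analogue of our result is linear. A hierarchically semiseparable matrix on a *known* tree can be recovered from a number of matrix-vector products proportional to its rank parameter [5, 10]. Here the tree is unknown and the response is nonlinear. For nonlinear analytic models with $r$ parameters, Sontag [14] shows that $2r+1$ generic experiments distinguish whatever can be distinguished, a bound that grows linearly with $n$ in our setting. We share his use of dimension counting, and we borrow the familiar strategy of repeatedly merging siblings, as in [2].

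### 2.2. Transporting a reading across a link

Let $A$ be the link matrix from $w$ to $z$, and let $\lambda$ be the likelihood, as a function of $z$, of the evidence on $z$'s side of the link. The message that $z$ sends to $w$ is $A^{\mathsf T}\lambda$. Bayes' rule gives $P_\Lambda(z=c\mid w=a)=\lambda_cA_{ca}/(A^{\mathsf T}\lambda)_a$, and therefore

$$\mathrm{BEL}(z)=G_A(\lambda)\,\mathrm{BEL}(w),\qquad G_A(\lambda)=D(\lambda)\,A\,D(A^{\mathsf T}\lambda)^{-1}.\tag{3}$$

The matrix $G_A(\lambda)$ is invertible. Hence the belief at a hidden father can be computed from the reading at one leaf and the matrix of one link.

**Example 2.1.** In the fingerprint example of [12], $A$ has $0.8$ on the diagonal and $0.1$ elsewhere, $\lambda=(0.8,0.6,0.5)$, and the belief about the last holder of the weapon is proportional to $(0.528,0.102,0.085)$. Divide this by $\lambda$, apply $A^{-1}$, and multiply by $A^{\mathsf T}\lambda=(0.75,0.61,0.54)$. After normalization the result is $(0.84,0.085,0.076)$. This is the belief about the killer, found without being told the other testimony.

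Let $\mathcal G$ be the group of real nonsingular $k\times k$ matrices with column sums one; its dimension is $k(k-1)$. The formula for $G_A(\lambda)$ makes sense for $A\in\mathcal G$ whenever $\lambda$ and $A^{\mathsf T}\lambda$ have no zero entries, and $G_{AC}(\lambda)=G_A(\lambda)G_C(A^{\mathsf T}\lambda)$. We may thus *transport* a reading $r=(\lambda,b)$ by setting

$$r\cdot A=\bigl(A^{\mathsf T}\lambda,\;G_A(\lambda)^{-1}b\bigr),\qquad\text{so that}\qquad (r\cdot A)\cdot C=r\cdot(AC).\tag{4}$$

Following a path link by link gives two further facts about a leaf $x_l$ lying in a branch at $w$.

(F1) With the other evidence fixed, the message this branch sends to $w$ is an invertible linear function of $\lambda_l$.

(F2) The belief $b_l$ is an invertible linear function of $\mathrm{BEL}(w)$, whose matrix involves only the links and evidence in this branch.

By (F1), any branch can steer $\mathrm{BEL}(w)$ in any direction. Two hidden nodes can also be steered independently.

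**Lemma 2.2.** *Let $w\neq w'$ be hidden. Let $x_l$ lie in a branch at $w$ that avoids $w'$, and $x_{l'}$ in a branch at $w'$ that avoids $w$. Then the map $(\lambda_l,\lambda_{l'})\mapsto(\mathrm{BEL}(w),\mathrm{BEL}(w'))$ has a nonsingular differential.*

*Proof.* By (F1), a first-order variation of $(\lambda_l,\lambda_{l'})$ reweights the posterior of $(w,w')$ by $\exp\varepsilon(f(w)+g(w'))$, and the variation is zero exactly when $f$ and $g$ are constant. If both marginals are stationary, so is the mean of $f(w)+g(w')$. The derivative of this mean is its variance, so $f(w)+g(w')$ is almost surely constant under $P_\Lambda$, hence under $P$.

Let $w''$ be the neighbor of $w$ toward $w'$. Given $w''$, the variables $w$ and $w'$ are independent, so $f(w)$ is almost surely a function of $w''$. By Definition 1.1(c), $f$ is constant, and then so is $g$. ∎

### 2.3. A test for siblings

Say that two nonsingular stochastic matrices $A',B'$ *reconcile* $x_i$ and $x_j$ if they transport the two readings to the same belief in every probe:

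$$G_{A'}(\lambda_i^t)^{-1}b_i^t=G_{B'}(\lambda_j^t)^{-1}b_j^t,\qquad t=1,\dots,m.\tag{5}$$

By (3), siblings are always reconciled by their link matrices. If $p^t$ denotes the common belief, the readings of a reconciled pair form a value of the rational map

$$\Phi_m\bigl(A,B,(\lambda^t,\mu^t,p^t)_{t\le m}\bigr)=\bigl(\lambda^t,\,G_A(\lambda^t)p^t,\,\mu^t,\,G_B(\mu^t)p^t\bigr)_{t\le m}.\tag{6}$$

Here $A,B\in\mathcal G$. The map has $(2k+3m)(k-1)$ input coordinates and $4m(k-1)$ output coordinates. These numbers agree when $m=2k$, and Appendix A proves the following.

**Lemma 2.3.** *The differential of $\Phi_{2k}$ is nonsingular wherever all $\mu^t=\mathbf 1$ and $(\lambda^t,p^t)_{t\le 2k}$ is generic over $\mathbb Q(A,B)$. Consequently it is nonsingular at every generic point.*

Now fix any causal tree, let $K$ be the field generated by its probabilities, and apply $m=2k+1$ probes that are generic over $K$.

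#### 2.3.1. *Leaves with different fathers*

Let $x_i,x_j$ have fathers $w\ne w'$. Each father has a branch containing neither of the two leaves. By Lemma 2.2, evidence in these branches steers $\mathrm{BEL}(w)$ and $\mathrm{BEL}(w')$ freely while $\lambda_i,\lambda_j$ stay fixed. By (3), the differential of $\Lambda\mapsto(r_i,r_j)$ is therefore onto.

The readings at the two leaves thus have transcendence degree $4m(k-1)$ over $K$. Since $m>2k$, this exceeds the number of inputs of $\Phi_m$. No matrices reconcile the pair.

#### 2.3.2. *Leaves with the same father*

Let $x_i,x_j$ have father $w$ and link matrices $A,B$, and put $p^t=\mathrm{BEL}^t(w)$. By (F1), applied to a third branch at $w$, the triples $(\lambda_i^t,\lambda_j^t,p^t)$ are jointly generic over $K$. Let $E$ be the extension of $K$ generated by the first $2k$ triples, and suppose that $A',B'$ reconcile the pair.

We first show that $A',B'$ are algebraic over $E$. Choose $(C_1,C_2)\in\mathcal G^2$ generic over $E(A',B')$, and consider the transported readings $r_i^t\cdot C_1^{-1}$ and $r_j^t\cdot C_2^{-1}$ for $t\le2k$. By (4), they are the image under $\Phi_{2k}$ of

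$$\xi=\bigl(C_1A,\;C_2B,\;(C_1^{-\mathsf T}\lambda_i^t,\;C_2^{-\mathsf T}\lambda_j^t,\;p^t)_{t\le2k}\bigr).$$

The coordinates of $\xi$ generate $E(C_1,C_2)$ over $K$, so $\xi$ is generic. By Lemma 2.3, the transported readings have transcendence degree $8k(k-1)$ over $K$.

The same readings are the image of a second point $\xi'$, whose matrices are $C_1A'$ and $C_2B'$. Since $\xi'$ has only $8k(k-1)$ coordinates, it is algebraic over the field these readings generate over $K$. Hence $A',B'$ are algebraic over $E(C_1,C_2)$. Because $(C_1,C_2)$ is generic over $E(A',B')$, they are algebraic over $E$.

It follows that the last triple is generic over $E(A',B')$. Its equation in (5) must then be an identity:

$$G_{A'}(\lambda)^{-1}G_A(\lambda)=G_{B'}(\mu)^{-1}G_B(\mu)\qquad\text{for all positive }\lambda,\mu.$$

Both sides are therefore constant. The $(c,a)$ entry on the left is

$$(A'^{-1}A)_{ca}\;\frac{(A'^{\mathsf T}\lambda)_c}{(A^{\mathsf T}\lambda)_a}.$$

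For each $a$, some $(A'^{-1}A)_{ca}$ is nonzero. Column $c$ of $A'$ is then proportional, hence equal, to column $a$ of $A$. Thus $A'=A\Pi$ for a permutation matrix $\Pi$, and setting $\lambda=\mu=\mathbf 1$ gives $B'=B\Pi$. Conversely, all such pairs satisfy (5), since $G_{A\Pi}=G_A\Pi$. We have proved:

**Theorem 2.4.** *Under $2k+1$ probes generic over $K$, two leaves of a causal tree can be reconciled if and only if they are siblings. The reconciling matrices are then their true link matrices, up to a common permutation of the father's values.*

### 2.4. A reconstruction procedure

Suppose that $n\ge4$ and that siblings $x_i,x_j$ have been found, with father $w$ and matrices $A,B$. We *fuse* them by replacing both with one leaf $y$ that is a copy of $w$. If $w$ had only three neighbors, $w$ itself becomes the leaf $y$. The result is a causal tree with $n-1$ leaves and probabilities in $K$. Give $y$ the readings

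$$\lambda_y^t=(A^{\mathsf T}\lambda_i^t)(B^{\mathsf T}\lambda_j^t),\qquad b_y^t=G_A(\lambda_i^t)^{-1}b_i^t,\tag{7}$$

and leave the other readings unchanged. These are exactly the readings of the smaller tree under the new probes. The new probes are again generic over $K$, because the map from old probes to new ones is defined over $K$ and has an onto differential. The original measurements can therefore be reused at every level.

*Step 1.* Apply the test of Theorem 2.4 to every pair of leaves.

*Step 2.* While more than three leaves remain, fuse a pair of siblings and test the new leaf against the others.

*Step 3.* The last three leaves form a star. Obtain its matrices $A_1,A_2,A_3$ from the pairs $(1,2)$ and $(1,3)$, ordering the columns so that the two versions of $A_1$ agree. The prior of the center $w$ is proportional to $\mathrm{BEL}(w)/\prod_iA_i^{\mathsf T}\lambda_i$.

*Step 4.* Undo the fusions in reverse order, attaching each pair to its node $y$. Merge $y$ with its father exactly when their link matrix is a permutation.

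Step 4 is correct because a copy of $w$ is linked to $w$ by a permutation, whereas Definition 1.1(c) forbids such a link between distinct hidden nodes. Fusion does not change the father of any surviving leaf, so each pair of the fewer than $2n$ leaves that ever occur is tested at most once.

Finally, let a second causal tree give the same responses. The probes need not be generic for it. Still, it has a pair of siblings, and its link matrices reconcile them. By Theorem 2.4 they are siblings in the true tree, with the same matrices. We can fuse them in both trees and continue down to Step 3, so the two trees coincide. This yields:

**Theorem 2.5.** *For every causal tree and almost every list of $2k+1$ probes, no other causal tree on the same $k$-valued leaves gives the same responses. Steps 1–4 recover the topology and all probabilities from the exact responses, using $O(n^2)$ sibling tests.*

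### 2.5. Properties of the procedure

(1) Each test is a system of polynomial equations and inequalities whose size depends only on $k$.

(2) Uniqueness does not depend on transcendental evidence. For a given tree, the lists of probes that fail to distinguish it form a semialgebraic set of measure zero, which is nowhere dense. Successful lists therefore include rational ones with all likelihood ratios arbitrarily close to one.

(3) With more probes, the test becomes linear algebra. For a reading $r$, put $R(r)=(b/\lambda)\lambda^{\mathsf T}$. Then $R(r\cdot A)=A^{-1}R(r)A$, and the diagonal of $R(r)$ is $b$. Consider the linear equations

$$\operatorname{tr}\bigl(XR(r_i^t)\bigr)=\operatorname{tr}\bigl(YR(r_j^t)\bigr),\qquad t=1,\dots,m,\tag{8}$$

in two unknown $k\times k$ matrices. Solving them amounts to finding infinitesimal symmetries of a polynomial from random evaluations, a device used by Kayal [8].

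Each generic probe lowers the dimension of the solution space unless all remaining solutions hold for every probe, since that space has a basis defined over $K$ and the earlier probes. The pair $(I,I)$ is always a solution. After $2k^2-1$ probes, therefore, only identities remain.

Now $\operatorname{tr}(XR(r))=\sum_{c,a}X_{ca}\lambda_cb_a/\lambda_a$. This function is independent of $\lambda$ exactly when $X$ is diagonal, and constant exactly when $X$ is scalar. For nonsiblings the two readings vary independently, so both sides of (8) must be constant. For siblings, $r_i\cdot A$ and $r_j\cdot B$ share their belief but are otherwise free. Hence:

**Proposition 2.6.** *Under $2k^2-1$ probes generic over $K$, the solutions of (8) are the multiples of $(I,I)$ if the leaves are not siblings. For siblings they are the pairs $(AHA^{-1},BHB^{-1})$ with $H$ diagonal.*

The columns of $A$ and $B$ are then the eigenvectors of a random solution, scaled to sum to one. For $k=2$, write $q_i=b_i(1)$ and $\ell_i=\lambda_i(1)/\lambda_i(2)$. Two leaves are siblings exactly when seven generic probes give linearly dependent rows

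$$\bigl(1,\;q_i,\;q_i/\ell_i,\;(1-q_i)\ell_i,\;q_j,\;q_j/\ell_j,\;(1-q_j)\ell_j\bigr).$$

This determinant plays the part of the four-leaf correlation equality in [12, Section 3.4].

## 3. The Least Number of Probes

### 3.1. Why $2k-1$ probes fail

A response has $q=n(k-1)$ coordinates, and (1) gives

$$N-(2k-1)q=(k-1)(n-3k+1),\tag{9}$$

which is positive for $n\ge3k$. We must check that adaptive choices cannot evade this count.

Consider a deterministic strategy that queries $m$ analytic maps from an open set $U\subset\mathbb R^d$ to $\mathbb R^q$, where $mq<d$. Let $S\subset U$ be measurable, and suppose that each sequence of responses arises from only countably many points of $S$. We claim that $S$ has measure zero.

For $m=0$, the set $S$ is countable. For $m>0$, the first map has locally constant rank outside a null set. Cover the remainder by countably many analytic charts in which this map depends only on the first $\rho\le q$ coordinates. On each slice where those coordinates are fixed, the strategy continues with $m-1$ queries in dimension $d-\rho>(m-1)q$. By induction $S$ meets each slice in a null set, and Fubini's theorem proves the claim.

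Take $U$ to be the positive parameters with nonsingular links, and $S$ the set on which the strategy answers correctly. Only finitely many parameter values are renamings of one answer, so the claim applies. A randomized strategy is handled by fixing its seed and using Fubini's theorem again.

**Theorem 3.1.** *Let $T$ be a known trivalent topology with $n\ge3k$ leaves. Any measurable strategy using at most $2k-1$ probes, even an adaptive and randomized one, has probability zero of recovering the causal tree for almost every $\theta$.*

### 3.2. Why $2k$ probes suffice

With $2k$ probes, (5) has as many unknowns as equations, and counting no longer rejects a false pair. For $k=2$ there is a classical picture. In the projective space of $2\times2$ tables, those consistent with one pair of readings form a line. For siblings, the two tables $P(x_i,x_j\mid w)$ span a line that meets all of these. Five general lines have no common transversal, but four have two complex ones.

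Uniqueness must therefore be sought in the tree as a whole, where the responses outnumber the parameters by only $(k-1)(3k-1)$. We follow the pattern of Connelly's argument for generic global rigidity [3]: two generic explanations of the same data must permit the same infinitesimal changes in those data. It remains to show that these changes reveal the tree.

Siblings permit a special change. In one probe, vary $\lambda_i$ arbitrarily, and vary $\lambda_j$ so that the fused likelihood in (7) stays fixed up to scale. No other reading is affected. Call such a first-order variation, made with $\theta$ fixed, a *trade*. The trades of a given pair in a given probe form a space of dimension $k-1$. Appendix B proves that nothing else can be confined to two readings.

**Lemma 3.2.** *Let $T$ be trivalent with $n\ge4$, and let $\theta$ and $2k$ probes be jointly generic over $\mathbb Q$. For $i\ne j$, let $V_{ij}^t$ be the space of first-order variations of the parameters and probes that leave stationary all readings other than $r_i^t$ and $r_j^t$. If $x_i,x_j$ are siblings, $V_{ij}^t$ consists of their trades in probe $t$. Otherwise $V_{ij}^t=0$.*

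Assume these hypotheses, write $\boldsymbol\Lambda$ for the list of probes, and let a causal tree $(T',\theta')$ of any shape give the same responses.

*The competitor is generic.* By Lemma 3.2, the map from $(\theta,\boldsymbol\Lambda)$ to the readings has an injective differential. The readings thus have transcendence degree $N+2kn(k-1)$ over $\mathbb Q$. They are also rational functions of $(\theta',\boldsymbol\Lambda)$. Hence $T'$ has $N$ parameters and is trivalent, $(\theta',\boldsymbol\Lambda)$ is generic, and both $\theta$ and $\theta'$ are algebraic over the readings.

*The siblings agree.* A first-order variation of $(\theta,\boldsymbol\Lambda)$ defines a derivation from $\mathbb Q(\theta,\boldsymbol\Lambda)$ to $\mathbb R$. This extends to the algebraic extension $\mathbb Q(\theta,\theta',\boldsymbol\Lambda)$. By the chain rule, its values on $(\theta',\boldsymbol\Lambda)$ form a variation of the competitor with the same effect on the readings.

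The argument is symmetric, so both trees permit the same space of variations of the readings. Its members supported on $r_i^t,r_j^t$ are the injective image of $V_{ij}^t$. Applying Lemma 3.2 to each tree shows that they have the same sibling pairs.

*Their link matrices agree.* Let $x_i,x_j$ be siblings, with matrices $A,B$ in $T$ and $A',B'$ in $T'$. In a trade, the father's belief $p$ is stationary and $\delta\lambda_i=D(\lambda_i)h$ is arbitrary. Differentiating (3), with $G=G_A(\lambda_i)$, gives

$$\delta b_i=\bigl(D(b_i)-GD(p)G^{\mathsf T}\bigr)h.$$

This linear map is the same for both trees. Subtracting it from $D(b_i)$ and removing the factors $D(\lambda_i)$, we find that both trees give the same matrix

$$S_t=A\,D\!\left(\frac{p^t}{(A^{\mathsf T}\lambda_i^t)(A^{\mathsf T}\lambda_i^t)}\right)A^{\mathsf T}.\tag{10}$$

We now use Jennrich's simultaneous diagonalization [6]. The matrix $S_1S_2^{-1}$ is diagonalized by both $A$ and $A'$. Its eigenvalues are distinct, because the pairs $(\lambda_i^t,p^t)$ are generic over $\mathbb Q(\theta)$. Thus $A'=A\Pi$, and likewise $B'=B\Pi'$. Equation (5) gives $\Pi^{-1}p^1=\Pi'^{-1}p^1$, and $p^1$ has distinct entries, so $\Pi=\Pi'$.

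*Induction.* If $n\ge5$, fuse one sibling pair in both trees. The remaining parameters and the new probes are jointly generic, so the problem reduces to $n-1$ leaves.

If $n=4$, there are two sibling pairs, and all four leaf matrices agree after renaming. Let $M,M'$ be the joint distributions of the two hidden nodes in the two trees. Let $s^t$ be the fused likelihood at the second hidden node. Dividing the belief at the first by its own fused likelihood shows that $Ms^t\propto M's^t$. Thus $M^{-1}M'$ has $2k\ge k+1$ eigenvectors in general position and is scalar. Both tables sum to one, so $M=M'$. We have proved:

**Theorem 3.3.** *Let $T$ be trivalent with $n\ge4$ leaves. For almost every $\theta$ and almost every list of $2k$ probes, no other causal tree on the same $k$-valued leaves, of any topology, gives the same responses.*

### 3.3. The need for virtual and random evidence

A *specific* probe instantiates some leaves and leaves the others alone, so it gives each leaf one of $k+1$ statuses. Consider the trees in which a root with uniform prior has $n/2$ hidden children, each with two leaves, and all links carry one positive nonsingular matrix. There is one such tree for each pairing of the leaves, and there are at least $(n/2)!\ge(n/2e)^{n/2}$ pairings.

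By symmetry, the response to a specific probe is determined by listing the status of each leaf's sibling. A deterministic strategy with $m$ probes therefore sees at most $(k+1)^{nm}$ sequences of responses. A randomized strategy that succeeds with probability $1/2$ on each tree has a seed that succeeds on half of them. Hence $(k+1)^{nm}\ge\frac12(n/2e)^{n/2}$, which gives:

**Proposition 3.4.** *For even $n\ge6$, a strategy that finds the topology of every causal tree with probability at least $1/2$ needs at least $\frac12\log_{k+1}n-1$ specific probes, even if they are chosen adaptively.*

Next let $k=2$, and fix any $m\le n/2-2$ virtual probes. For a set of $m+1$ leaves, consider the map

$$(f_i)\in(0,1)^{m+1}\;\longmapsto\;\Bigl(\prod_i\bigl[f_i\lambda_i^t(1)+(1-f_i)\lambda_i^t(2)\bigr]\Bigr)_{t\le m}\in\mathbb R^m.$$

It is continuous, so by invariance of domain two points $f\ne g$ have the same image. Attach the leaves with $f_i\ne g_i$ to a node $y_1$, taking $f_i$ and $g_i$ as the probabilities of $x_i=1$ under its two values. In every probe, their fused likelihood is proportional to $\mathbf 1$. Construct $y_2$ in the same way from a disjoint set of leaves. Attach the remaining leaves, at least two in number, to a root $z$.

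Let $M$ be a positive nonsingular link matrix. We may join $y_1,y_2$ directly to $z$, each by $M^2$. Alternatively, we may join them to a new child of $z$, using $M$ on all three links. (A node $y_1$ or $y_2$ with only one leaf is suppressed.) Both trees give the same $\mathrm{BEL}(z)$, and in both $\mathrm{BEL}(y_1)=\mathrm{BEL}(y_2)=M^2\,\mathrm{BEL}(z)$. By (3), all responses agree.

**Proposition 3.5.** *For $k=2$ and any fixed list of at most $n/2-2$ probes, there are two causal trees with different topologies and identical responses.*

### 3.4. Conclusions and open questions

A causal tree can be recovered from a number of its own belief updates that is independent of its size. For binary variables, five random updates suffice for every tree. For almost every trivalent tree with at least six leaves, four suffice and three do not. The mechanism is the locality of propagation: a leaf and its link determine the belief at its father, and the father can then be treated as a leaf.

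Like the reconstruction in [12], these results assume exact data and the existence of an underlying tree. We have not bounded the growth of errors through successive fusions. The procedure also uses quadratically many tests, although it reads only linearly many numbers.

Three questions remain. Theorem 3.3 covers almost all trivalent trees and supplies no efficient algorithm; we do not know whether $2k$ probes suffice for every tree, or permit recovery in polynomial time. Theorem 3.1 concerns the parameters, and the topology alone might need fewer probes. Finally, we have not proved an upper bound to match Proposition 3.4.

## Appendix A. Proof of Lemma 2.3

A vector in the kernel of $d\Phi_{2k}$ has $\delta\lambda^t=\delta\mu^t=0$. Write $\delta A=A\alpha$ and $\delta B=B\beta$, where $\alpha,\beta$ have column sums zero, and put $u^t=A^{\mathsf T}\lambda^t$.

We have $G_{A(I+\varepsilon\alpha)}(\lambda)=G_A(\lambda)G_{I+\varepsilon\alpha}(u)$. The derivative of the last factor at $\varepsilon=0$ has off-diagonal entries $\alpha_{ca}u_c/u_a$ and column sums zero. Also $G_B(\mathbf 1)=B$. The two beliefs in probe $t$ are therefore stationary exactly when

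$$\sum_{c\ne a}\alpha_{ca}\frac{u_c^t}{u_a^t}\,p_a^t\,(e_c-e_a)\;=\;\beta p^t\;=\;-\delta p^t.\tag{A.1}$$

The first equality, taken for all $t$, is a square linear system in the $2k(k-1)$ off-diagonal entries of $\alpha$ and $\beta$. The pairs $(u^t,p^t)$ are generic, so it suffices to show that its determinant is not identically zero.

For $t\le k$, take $p^t$ positive and $u^t=\mathbf 1+(s-1)e_t$. Divide equation $t$ by $s$ and let $s\to\infty$. It becomes

$$\sum_{a\ne t}\alpha_{ta}\,p_a^t\,(e_t-e_a)=0.$$

These $k$ equations force $\alpha=0$. For $t>k$, take $u^t=\mathbf 1$ and linearly independent vectors $p^t$. These equations then force $\beta=0$. The limiting system is nonsingular, hence so is the system for large $s$. Finally, $\alpha=\beta=0$ gives $\delta p^t=0$ in (A.1). ∎

## Appendix B. Proof of Lemma 3.2

### B.1. Variations that fix the parameters

Work at any point with positive parameters and nonsingular links, and take a member of $V_{ij}^t$ with $\delta\theta=0$. Only $\lambda_i^t$ and $\lambda_j^t$ can vary.

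The father of each of the two leaves has a branch containing neither leaf. The readings there are stationary, so by (F2) the father's belief is stationary. If the fathers differ, Lemma 2.2 gives $\delta\lambda_i^t=\delta\lambda_j^t=0$. If they coincide, the fused likelihood is stationary up to scale, and the variation is a trade. Conversely, every trade belongs to $V_{ij}^t$.

Thus $V_{ij}^t$ always contains the asserted space, whose dimension is constant. The dimension of $V_{ij}^t$ is smallest at generic points. It is therefore enough to find one point at which every member of $V_{ij}^t$ has $\delta\theta=0$. We proceed by induction on $n$.

### B.2. Four leaves

We show that the $2k-1$ probes other than $t$ already force $\delta\theta=0$.

Let $x_1,x_2$ have father $w$, let $x_3,x_4$ have father $w'$, and let $M$ be the positive joint distribution of $(w,w')$. Write $u,v,u',v'$ for the four messages $A_i^{\mathsf T}\lambda_i$. The normalizing constant in (2) is

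$$Z=\sum_{a,c}M_{ac}\,u_av_au'_cv'_c,$$

and $b_i=\lambda_i\nabla_{\lambda_i}\log Z$. Let $W$ be the variation of $Z$ caused by $\delta\theta$. The beliefs under a fixed probe are stationary exactly when

$$Z\,\nabla W=W\,\nabla Z.\tag{B.1}$$

These equations are linear in $\delta\theta$, with coefficients that are polynomial and homogeneous in each likelihood vector. To prove full rank at generic probes, we may evaluate them at any real vectors, positive or not. We use $u,v,u',v'$, defined by the unperturbed matrices, as coordinates.

Write $\delta A_i=A_i\alpha_i$, $s=M(u'v')$ and $s'=M^{\mathsf T}(uv)$. Then

$$W=\sum_{a,c}J_{ac}\,u_av_au'_cv'_c+\sum_{a\ne c}F_{ac}(s)\,u_av_c+\sum_{a\ne c}F'_{ac}(s')\,u'_av'_c,$$

where

$$F_{ac}(s)=(\alpha_1)_{ac}\,s_c+(\alpha_2)_{ca}\,s_a.$$

The forms $F'_{ac}$ are defined likewise from $\alpha_3,\alpha_4$, and $J$ collects $\delta M$ and the diagonal contributions of the $\alpha_i$. Impose (B.1) at the following $2k-1$ points, at each of which $Z>0$:

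- $L_a$, for $a<k$: $u=v=e_a$, with $u',v'$ positive and generic. Call the resulting value of $s$ by the name $s^{(a)}$.
- $L'_a$, for $a<k$: $u'=v'=e_a$, with $u,v$ positive and generic.
- $O$: $u=u'=e_k$ and $v=v'=\mathbf 1$.

At $L_a$, the derivatives in $u_c$ and $v_c$ for $c\ne a$ give

$$F_{ca}(s^{(a)})=F_{ac}(s^{(a)})=0.$$

At $O$, the derivative in $v_c$ for $c<k$ gives $F_{kc}(Me_k)=0$. Each $F_{ac}$ is a linear form in two coordinates. When $c<k$, it now vanishes at two vectors whose projections on those coordinates are independent. Hence $F_{ac}=0$ for all $c<k$.

Only the forms $F_{ak}$ with $a<k$ remain. The operator $u_a\,\partial/\partial u_a-v_a\,\partial/\partial v_a$ annihilates $Z$ and the first and third sums in $W$. Applying it at $L'_1$ gives $F_{ak}(Me_1)\,u_av_k=0$. Since $F_{ak}(s^{(a)})=0$ as well, $F_{ak}=0$.

By symmetry all $F'_{ac}$ vanish. Each $\alpha_i$ is therefore diagonal with column sums zero, so $\alpha_i=0$ and $J=\delta M$.

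Finally, the derivatives in $u'$ at the points $L_a$ and $O$ show that $\delta M_{ac}/M_{ac}$ is constant along each row. The derivatives in $u$ at $O$ show that it is constant along column $k$. Thus $\delta M$ is a multiple of $M$. Its entries sum to zero, so $\delta M=0$.

### B.3. Adding a leaf

Let $n\ge5$. Each leaf has at most one sibling, so there is a third leaf $x_l$ that is a sibling of neither $x_i$ nor $x_j$. Root the tree at $x_i$. Let $w$ be the father of $x_l$, let $y$ be the node above $w$, and let $z$ be the other child of $w$. Denote the matrices of $y\to w$, $w\to z$ and $w\to x_l$ by $C$, $A$ and $B$.

Delete $x_l$ and suppress $w$. This gives a trivalent tree $T^-$ in which $y\to z$ has matrix $AC$. The leaves $x_i,x_j$ keep their fathers.

Choose the point at which $\lambda_l=\mathbf 1$ in every probe and all other coordinates are jointly generic. A member of $V_{ij}^t$ keeps $\lambda_l$ fixed. It therefore induces a member of the corresponding space for $T^-$, at a generic point. By induction, the parameters of $T^-$ are stationary, and the evidence either is stationary or undergoes a trade.

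In either case, $\mathrm{BEL}(z)$ and the likelihood $\lambda_z$ of the evidence at or below $z$ are stationary in all $2k$ probes. For a trade, this holds because the two siblings lie above $w$ and their fused likelihood is stationary. The readings at $x_l$ are also stationary, by hypothesis. By (3), these data at $z$ and $x_l$ together equal

$$\Phi_{2k}\bigl(A,\;B,\;(\lambda_z^\tau,\mathbf 1,\mathrm{BEL}^\tau(w))_{\tau\le2k}\bigr).$$

The pairs $(\lambda_z^\tau,\mathrm{BEL}^\tau(w))$ are generic over $\mathbb Q(\theta)$: by (F1), a leaf at or below $z$ steers the first, and $x_i$ steers the second without changing the first. Lemma 2.3 now gives $\delta A=\delta B=0$. Since $\delta(AC)=0$ and $A$ is nonsingular, $\delta C=0$. All other parameters belong to $T^-$, so $\delta\theta=0$. ∎
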